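\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Db}{\overline\Delta}
\newcommand{\ub}{\overline u}
\newcommand{\II}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Top}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{Just Short of the Threshold:\\Top-Rating Bonuses, Arbitrary Information Paths,\\and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

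\begin{abstract}
\noindent When sellers can inflate their ratings, a larger bonus for the top rating reduces information along extremal equilibria once the bonus exceeds an explicit threshold (Nguyen, 2026). We ask how much of this conclusion holds below the threshold. Under the same assumptions, nothing survives in general. Given a prior, a demand function, and any continuous path of experiments, we construct an economy in which a rising bonus moves every equilibrium along that path, to any desired accuracy. The failure can occur at any fixed fraction of the threshold, however close to one. There, an arbitrarily small increase in the bonus can take buyers from almost no information to almost full information, while the share of top-rated sellers falls from almost one to almost zero. Among paths that visit full revelation and keep the top rating uninformative, we characterize those attainable at each fraction of the threshold. The constructions use many ratings and a concentrated distribution of the private cost parameter. With linear demand and a nonincreasing cost density, an approximate version of the result does hold. Raising the bonus from a fraction $\lambda$ of the threshold adds at most a fraction $1-\lambda$ of the full-information posterior variance, plus a term that vanishes for large bonuses. The constant $1-\lambda$ is sharp.
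\end{abstract}

\newpage

\section{Introduction}
A platform that rewards five-star sellers also rewards the purchase of five-star reviews. One would expect a larger reward to crowd the top rating and leave buyers knowing less. \citet{nguyen2026} proves this in a model with rational buyers and costly upward manipulation. Above an explicit bonus $\Db$, each seller either keeps its honest rating or buys the top one. Further increases then garble the rating system in the sense of \citet{blackwell1953}, along the smallest and along the largest equilibrium.

The threshold can be high. In Nguyen's numerical example it is about $14.8$, whereas the entire return to credibility is at most one, and two-thirds of sellers already display the top rating at a bonus of four. In that example information also falls at moderate bonuses. This suggests that the threshold might be a by-product of the proof. Perhaps the theorem holds from half the threshold onward. Failing that, perhaps it holds approximately when the bonus is close to the threshold, since manipulation into intermediate ratings can then do little to their credibility.

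Our main result rules out both extensions. Fix the prior and the demand function, and prescribe any continuous path of experiments. Some economy satisfying all of Nguyen's assumptions follows this path, to any desired accuracy and in every equilibrium, as the top bonus rises. Moreover, the value of information can follow any continuous curve between no information and full information while the bonus stays between $99$ and $100$ percent of the threshold (Corollary~\ref{cor:anything}). In particular, a slightly larger reward for the top rating can almost empty that rating and almost fully reveal quality.

These statements are the two ends of one characterization (Theorem~\ref{thm:paths}). To describe it, suppose that demand is linear and honest ratings are nearly perfect. A bonus equal to a fraction $\lambda$ of the threshold then creates a gap: below the top rating, buyers almost never hold beliefs in the interior of $(0,\lambda)$. Among paths that visit full revelation and keep the top rating's credibility at the prior, this gap is the \emph{only} restriction. It limits which experiments can occur and places no limit on their order.

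The construction needs sellers who respond sharply to small changes in returns. Our second result shows what can be recovered when they do not. Suppose that demand is linear and the private cost parameter has a nonincreasing density, as in the exponential case. Measure information by posterior variance, as a share of its full-information value. Raising the bonus from a fraction $\lambda$ of the threshold then adds at most $1-\lambda$, plus a term that vanishes as the bonus becomes large relative to the return to credibility (Theorem~\ref{thm:concave}). The bound compares arbitrary equilibria and does not depend on the number of ratings. Three ratings suffice to approach it. Thus, for large bonuses at $90$ percent of the threshold, the worst-case gain is one-tenth of full information under these conditions and all of it without the condition on the density.

\subsection{Related literature and contribution}
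The model, the threshold, and the monotonicity theorem are due to \citet{nguyen2026}. That paper describes the threshold as sufficient and reports the decline at moderate bonuses only as a numerical finding. Our results contradict none of its claims. Lemma~\ref{lem:partial} below is a quantitative version of its cleaning argument and uses the same two incentive constraints.

\citet{frankel2019} show that higher stakes can shift the content of a signal away from natural actions and toward gaming ability. \citet{frankel2022}, \citet{ball2025}, and \citet{lam2026} design responses to manipulable data, and \citet{whitmeyer2026} designs labels that must be earned. It has been understood since \citet{spence1973} that a costly action can separate types, so the mere possibility that a reward improves information is not our contribution. What is new, to our knowledge, is the characterization of the paths that a single bonus can force on all equilibria, together with the sharp bound for nonincreasing cost densities.

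The construction borrows three ideas. First, burning money can make senders indifferent among messages that induce different beliefs, which supports many equilibrium outcomes \citep{austensmith2000,kartik2007}; \citet{koessler2025} give a belief-based treatment of such signaling games. Second, small payoff differences can resolve indifference in prescribed proportions, as in \citet{harsanyi1973}. Third, a small mass of honest senders disciplines the meaning of rarely used messages \citep{chen2011}. Indifference alone would make the desired experiment one equilibrium outcome among many. The work here is to eliminate the others and to let the bonus steer the outcome, while controlling the threshold. The form of the conclusion recalls the results of \citet{sonnenschein1973}, \citet{mantel1974}, and \citet{debreu1974} on excess demand, although we do not use them.

\subsection{Scope and organization}
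Our results are worst-case statements about a class of economies. The economy in Theorem~\ref{thm:paths} depends on the path and on the required accuracy. It has many ratings and tailored target costs, and is not offered as a description of a platform. We do not prove that its equilibrium is unique; we prove that all its equilibria are close to the prescribed outcome. Theorem~\ref{thm:concave} concerns posterior variance and is not a Blackwell comparison.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:paths} characterizes attainable paths, and Section~\ref{sec:concave} gives the bound for nonincreasing densities. Section~\ref{sec:example} illustrates that bound, and Section~\ref{sec:policy} draws implications for policy. Appendix~\ref{app:construction} builds the economy used in the main theorem. Appendix~\ref{app:proofs} contains the proofs of the results in the text.

\section{Model}\label{sec:model}
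\subsection{Honest ratings and manipulation costs}
We use the model of \citet{nguyen2026}. There is a unit mass of sellers, of whom a share $\pi\in(0,1)$ have high quality. The ratings are $z_1<\cdots<z_K$. A mass $f(a)>0$ of sellers has \emph{honest rating} $a$, and a share $\mu^0(a)$ of these have high quality, so that $\sum_af(a)\mu^0(a)=\pi$. We call $a$ a seller's \emph{origin} and $\mu^0(a)$ its \emph{honest posterior}.

\begin{assumption}[Honest information]\label{ass:honest}
The honest posteriors lie in $(0,1)$ and are strictly increasing in $a$.
\end{assumption}

A seller with origin $a$ can display any $z\geq a$ by paying $\kappa C(a,z)$. Its private cost parameter $\kappa$ has distribution function $G$ and is independent of its quality and origin.

\begin{assumption}[Manipulation technology]\label{ass:cost}
$C(a,a)=0$, and $C(a,z)$ is finite and strictly increasing in $z\geq a$. The function $G$ is continuous, $G(0)=0$, and $0<G(x)<1$ for all $x>0$.
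\end{assumption}

An \emph{economy} is a grid together with $(f,\mu^0,C,G)$ satisfying both assumptions.

\subsection{Demand, the bonus, and equilibrium}
Buyers who see $z$ assign probability $\mu(z)$, its \emph{credibility}, to high quality. The seller then earns $\rho D(\mu(z))$, where $\rho>0$ and $D$ is continuous and strictly increasing on $[0,1]$. Write
\[
 u(x)=\rho[D(x)-D(0)],\qquad \ub=u(1),\qquad u^0_a=u(\mu^0(a)).
\]
The top rating also earns a bonus $\Delta\geq0$. Up to a constant, the gross return from $z$ is
\[
 V(z)=u(\mu(z))+\Delta\ind_{\{z=z_K\}}.
\]
In an \emph{equilibrium}, every seller maximizes $V(z)-\kappa C(a,z)$ over $z\geq a$, and beliefs satisfy
\begin{equation}\label{eq:bayes}
 m(z)\mu(z)=\sum_{a\leq z}f(a)p(a,z)\mu^0(a),\qquad m(z)=\sum_{a\leq z}f(a)p(a,z).
\end{equation}
Here $p(a,z)$ is the fraction of origin $a$ that displays $z$.

We use three facts from \citet[Proposition A.1, Lemma 1, and Theorem 1]{nguyen2026}. An equilibrium exists, and in every equilibrium each rating has positive mass. Credibility satisfies $\mu^0(z_1)\leq\mu(z)\leq\mu^0(z)$, with $\mu(z)=\mu^0(z)$ exactly when $p(a,z)=0$ for all $a<z$. Finally, credibility is strictly increasing on $z_1,\ldots,z_{K-1}$.

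After rearrangement, Nguyen's threshold is
\begin{equation}\label{eq:threshold}
 \Db=\max\{\Lambda,\ub\},\qquad
 \Lambda=\max_{a<z<z_K}\left\{u^0_a-u^0_{z_1}+\frac{C(a,z_K)}{C(a,z)}\,(u^0_z-u^0_a)\right\},
\end{equation}
with $\Lambda=0$ if $K=2$. Theorem 3(i) of that paper considers the equilibria with the smallest, or the largest, value of $V(z_K)$. Along either selection, if $\Delta_2>\Delta_1>\Db$, the rating at $\Delta_2$ is a garbling of the rating at $\Delta_1$.

\subsection{Measuring information}
We identify an experiment with its distribution of posteriors. Let $\PP$ be the set of distributions on $[0,1]$ with mean $\pi$, and let $W$ be the Wasserstein-$1$ distance, which metrizes weak convergence on $\PP$. An equilibrium generates $\tau=\sum_zm(z)\delta_{\mu(z)}\in\PP$. No information is $\delta_\pi$, and full revelation is $\tau^*=(1-\pi)\delta_0+\pi\delta_1$. Experiments that are close in $W$ have close values in every decision problem with payoffs in a given bounded range.

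For a scalar measure, we use
\[
 \II=\frac{\sum_zm(z)[\mu(z)-\pi]^2}{\pi(1-\pi)}\in[0,1].
\]
This is the value of ratings to buyers with uniform purchase frictions, as in \citet{nguyen2026}, divided by the value of full revelation.

\section{What a bonus can do below the threshold}\label{sec:paths}
\subsection{Partial cleaning}
Above the threshold, every rating other than the top has its honest credibility. A fraction of the threshold secures the same fraction of the honest return.

\begin{lemma}[Partial cleaning]\label{lem:partial}
Let $\lambda\in[0,1]$ and $\Delta\geq\lambda\Lambda$. In every equilibrium, $u(\mu(z))\geq\lambda u^0_z$ for all $z<z_K$.
\end{lemma}

Define $b_\lambda\in[0,1]$ by $u(b_\lambda)=\lambda\ub$, so that $b_\lambda=\lambda$ under linear demand. Suppose honest ratings are nearly perfect. A rating below the top that holds many high-quality sellers then has an honest posterior near one. By the lemma, its credibility cannot be much less than $b_\lambda$. A widely displayed rating that holds few such sellers has credibility near zero. Beliefs therefore tend to avoid the interval $(0,b_\lambda)$.

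One might expect this restriction to yield approximate monotonicity as $\lambda$ approaches one. It does not, because it says nothing about how many sellers remain below the top.

\subsection{The attainable paths}
A \emph{path} is a continuous map $t\mapsto(x_t,\nu_t)$ from $[0,1]$ to $[0,1]\times\PP$. It prescribes that a share $x_t$ of sellers display an uninformative top rating and that posteriors among the others have distribution $\nu_t$. The resulting experiment is
\[
 \tau_t=x_t\delta_\pi+(1-x_t)\nu_t.
\]
Taking $x_t=0$ gives every continuous path of experiments.

\begin{definition}\label{def:attainable}
Fix $\pi$, $\rho$, and $D$. A path is \emph{attainable at level} $\lambda\in[0,1]$ if, for every $\varepsilon>0$, there are an economy and a positive, continuous, strictly increasing bonus $\Delta(t)$ with
\begin{equation}\label{eq:window}
 (\lambda-\varepsilon)\Db\leq\Delta(0)<\Delta(1)<\Db,
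\end{equation}
such that, for every $t$, every equilibrium at $\Delta(t)$ satisfies
\begin{equation}\label{eq:trace}
 W(\tau,\tau_t)+|m(z_K)-x_t|+|\mu(z_K)-\pi|\leq\varepsilon.
\end{equation}
\end{definition}

The economy is held fixed along the path, and only the bonus changes. Because \eqref{eq:trace} applies to all equilibria, no selection rule can avoid the prescribed outcome.

\begin{theorem}[Attainable paths]\label{thm:paths}
Fix $\pi$, $\rho$, $D$, and $\lambda\in[0,1]$, and consider the condition
\begin{equation}\label{eq:gap}
 (1-x_t)\,\nu_t\bigl((0,b_\lambda)\bigr)=0\qquad\text{for every }t.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Every path satisfying \eqref{eq:gap} is attainable at level $\lambda$. One can also require $\Delta(1)-\Delta(0)\leq\varepsilon$. For some $\beta>0$, the constructed economy works with every $G$ that satisfies Assumption~\ref{ass:cost} and $G(1+\beta)-G(1-\beta)\geq1-\beta$.
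\item A path with $\tau_{t_0}=\tau^*$ for some $t_0$ is attainable at level $\lambda$ if and only if it satisfies \eqref{eq:gap}.
\end{enumerate}
\end{theorem}

The cost distribution need not be irregular. A gamma distribution with mean one and sufficiently small variance will do, so assuming a log-concave density does not restore monotonicity. Nor does any restriction on the prior or on demand, since these are given in advance.

At $\lambda=0$, condition \eqref{eq:gap} is vacuous. At $\lambda=1$, it permits $\nu_t=\tau^*$ with any top share $x_t$, and the relative value of $\tau_t$ is then $1-x_t$.

\begin{corollary}[No monotonicity at any fraction of the threshold]\label{cor:anything}
Fix $\pi$, $\rho$, $D$, and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every continuous $t\mapsto\tau_t\in\PP$, there are an economy and a continuous, strictly increasing bonus $\Delta(t)$ such that every equilibrium at $\Delta(t)$ has $W(\tau,\tau_t)\leq\varepsilon$ and $m(z_K)\leq\varepsilon$.
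\item For every continuous $h:[0,1]\to[0,1]$, there are an economy and a continuous, strictly increasing bonus $\Delta(t)\in[(1-\varepsilon)\Db,\Db)$, with $\Delta(1)-\Delta(0)\leq\varepsilon$, such that every equilibrium at $\Delta(t)$ has
\[
 |\II-h(t)|\leq\varepsilon,\qquad |m(z_K)-[1-h(t)]|\leq\varepsilon.
\]
\end{enumerate}
\end{corollary}

In part (i), a bonus that almost nobody collects controls the entire rating system. In part (ii), the choice $h(t)=t$ reverses both conclusions of Nguyen's comparison as fully as possible: information rises from almost none to almost all, and the top share falls from almost one to almost zero. An oscillating $h$ repeats this reversal any finite number of times. The threshold can be conservative in a particular economy, but it cannot be multiplied by any constant below one in the general theorem.

\subsection{How the construction works}
The following outline is informal; the proof is in Appendix~\ref{app:construction}. We approximate the path by mixtures of finitely many experiments and give each experiment its own set of ratings, called a \emph{track}. The top rating is one more track. The cost of each rating almost offsets the return from its intended credibility, so most sellers are nearly indifferent among tracks. Small cost differences group them into \emph{cohorts}. Each cohort is representative of the population, and almost every cohort chooses its track as a unit. Still smaller differences sort the high-quality members within the track. Low-quality members enter until each rating has its intended credibility, and those left over display the track's lowest rating, its \emph{floor}.

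The floors determine the sizes of the tracks. A larger bonus raises the payoff at the top, so a floor can keep its sellers only if its credibility rises slightly. This rise attracts a few slightly better sellers, called \emph{relays}, who cannot afford the top. Each relay allows many low-quality sellers to share the floor at the required credibility. If enough relays arrive, the track grows, drawing entire cohorts away from the top. If few arrive, it shrinks. Choosing how many relays enter each floor at each credibility level therefore determines the size of every track at every bonus.

\section{The largest gain when the cost density is nonincreasing}\label{sec:concave}
For this section, let $D(\mu)=\mu$ and let $G$ be concave on $[0,\infty)$. Concavity means that the density of $\kappa$ is nonincreasing. The grid, the honest ratings, and the target costs remain arbitrary.

The variance lost to manipulation has two parts:
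\begin{equation}\label{eq:decomposition}
 \Var(\mu^0)-\Var(\mu)=\Loss+\Top,\qquad
 \Loss=\sum_{z<z_K}\sum_{a\leq z}f(a)p(a,z)[\mu^0(a)-\mu(z)]^2.
\end{equation}
Here $\Top$ is the corresponding sum at $z=z_K$. A larger bonus can help buyers by removing the intermediate loss $\Loss$ or by reducing the top loss $\Top$. The main step is to bound the first.

\begin{proposition}[The intermediate loss]\label{prop:loss}
Suppose $D(\mu)=\mu$ and $G$ is concave on $[0,\infty)$. Let $\lambda\in(0,1]$, $\Delta\geq\lambda\Lambda$, and $\Delta>\rho$. In every equilibrium,
\[
 \Loss\leq\left[1-\lambda\left(1-\frac{\rho}{\Delta}\right)\right]\pi(1-\pi).
\]
\end{proposition}

Two constraints produce this bound. A rating that is only slightly diluted loses little information per high-quality seller. A rating diluted almost to the limit in Lemma~\ref{lem:partial} attracts only a narrow range of cost parameters, and a concave $G$ puts little mass on a narrow range. The first constraint charges the loss to the high-quality population $\pi$, and the second charges it to the low-quality population $1-\pi$. Combining them gives the product $\pi(1-\pi)$, however many intermediate targets there are.

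\begin{theorem}[A sharp bound on information gains]\label{thm:concave}
Suppose $D(\mu)=\mu$.
\begin{enumerate}[label=(\roman*)]
\item Let $G$ be concave on $[0,\infty)$, let $\lambda\in(0,1]$, and let $\Delta_2\geq\Delta_1\geq\lambda\Db$. Any equilibria at $\Delta_1$ and $\Delta_2$ satisfy
\begin{equation}\label{eq:gain}
 \II_2-\II_1\leq1-\lambda+\frac{3\rho}{\Delta_1}.
\end{equation}
\item For every $\pi$, $\rho$, $\lambda\in(0,1)$, and $\varepsilon>0$, there is a three-rating economy with concave $G$ such that, with $\Delta_1=\lambda\Db$ and $\Delta_2=\Db$, all equilibria satisfy
\[
 \frac{\rho}{\Delta_1}\leq\varepsilon,\qquad \II_1\leq\lambda+\varepsilon,\qquad \II_2\geq1-\varepsilon.
\]
If instead a concave $G$ is prescribed, the same holds for all sufficiently small $\pi$.
\end{enumerate}
\end{theorem}

Part (ii) shows that $1-\lambda$ cannot be replaced by a smaller number. This remains true if attention is restricted to exponential costs and the prior is left free. We do not claim that the correction $3\rho/\Delta_1$ is optimal. By Corollary~\ref{cor:anything}(ii), the assumption on $G$ cannot be dropped; the proof of Theorem~\ref{thm:paths} allows the bonus to be arbitrarily large relative to $\rho$.

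\section{Numerical illustration}\label{sec:example}
Consider three ratings and linear demand. Almost all low-quality sellers start at $z_1$, and almost all high-quality sellers start at $z_2$. Costs are
\begin{equation}\label{eq:examplecost}
 C(z_1,z_2)=\rho c,\qquad C(z_1,z_3)=T,\qquad C(z_2,z_3)=T^2,
\end{equation}
with $c>0$ fixed and $T$ large. The bonus draws the cheapest low-quality sellers out of the middle rating. As shown in Appendix~\ref{app:proofs}, the credibility of that rating at $\Delta=\lambda\Db$ converges to the solution $y$ of
\begin{equation}\label{eq:example}
 \pi(1-y)=(1-\pi)\,y\,[G(y/c)-G(\lambda/c)]_+,
\end{equation}
and $\II$ converges to $(y-\pi)/(1-\pi)$. At $\lambda=1$ the solution is $y=1$.

Table~\ref{tab:gains} compares the gain from raising the bonus to $\Db$ in this example with the two worst cases. With a nonincreasing density, the possible gain disappears as the starting bonus approaches the threshold. Without that restriction, it does not shrink at all.

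\begin{table}[ht]
\centering\small
\caption{Gain in $\II$ from raising a bonus of $\lambda\Db$, with linear demand and $\rho/\Db\to0$}
\label{tab:gains}
\begin{tabular}{lcccc}
\toprule
 & $\lambda=0.25$ & $\lambda=0.50$ & $\lambda=0.75$ & $\lambda=0.90$\\
\midrule
Example with $G(x)=1-e^{-x}$, $c=1$, $\pi=1/2$ & 0.48 & 0.30 & 0.14 & 0.06\\
Supremum over economies with concave $G$ & 0.75 & 0.50 & 0.25 & 0.10\\
Supremum over all economies & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for rating policy}\label{sec:policy}
Below the threshold, the basic assumptions do not justify extrapolation. A platform may find that several successive bonus increases reduced information. By Corollary~\ref{cor:anything}, the next increase could restore almost all of it. A forecast requires further knowledge of manipulation costs. Theorem~\ref{thm:concave} identifies one useful kind: under linear demand, the shape of the cost density limits the possible gain.

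Audits of credibility alone can also miss large changes. Along the paths with $\nu_t=\tau^*$, almost every seller displays a rating whose credibility is close to zero, $\pi$, or one. The movement between no information and full information comes from the frequencies of these ratings. This strengthens the case made by \citet{nguyen2026} for measuring how often each rating appears. None of our comparisons counts the cost of manipulation or of paying the bonus, so they are not welfare rankings.

\section{Conclusion}
The threshold above which a top bonus garbles ratings cannot be lowered by any constant factor, even for an approximate conclusion. Below it, the basic assumptions restrict which beliefs can occur, but a rising bonus can lead through the permitted experiments of Theorem~\ref{thm:paths} in any order. Linear demand and a nonincreasing cost density replace this freedom with a bound that is linear in the distance to the threshold and sharp for large bonuses. It remains open how many ratings an almost complete reversal near the threshold requires, and which paths are attainable when target costs come from a common technology for producing reviews.

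\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{An economy that follows a prescribed path}\label{app:construction}
Throughout this appendix, fix $\varepsilon>0$ and a path satisfying \eqref{eq:gap}. We first reduce the path to finitely many experiments. We then construct and solve an economy in which every seller has $\kappa=1$.

\subsection{Finite templates}
\begin{lemma}[Templates]\label{lem:templates}
There exist $\lambda'\in(0,1)$ with $\lambda'>\lambda-\varepsilon$, positive integers $S,J,n$, points $0<y_0<\cdots<y_n<1$, indices $i(s,j)\in\{1,\ldots,n\}$ for $0\leq s<S$ and $1\leq j\leq J$, and smooth positive functions $\omega_0,\ldots,\omega_S$ on $[0,1]$ summing to one, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $u(y_0)>\lambda'\ub$, and $u(y_{i+1})-u(y_i)<\ub-u(y_n)$ for $0\leq i<n$.
\item For each $s<S$, $\ell_s=1-\sum_j\pi/(Jy_{i(s,j)})$ is positive. Hence
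\[
 \nu^s=\ell_s\delta_0+\sum_{j=1}^J\frac{\pi}{Jy_{i(s,j)}}\,\delta_{y_{i(s,j)}}\in\PP.
\]
\item For every $t$,
\[
 W\Bigl(\omega_S(t)\delta_\pi+\sum_{s<S}\omega_s(t)\nu^s,\ \tau_t\Bigr)+|\omega_S(t)-x_t|\leq\varepsilon/4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the following approximations can be made arbitrarily accurate, uniformly in $t$.

Let $t_s=s/(S-1)$, and let $\psi_0,\ldots,\psi_{S-1}$ be the Bernstein basis polynomials of degree $S-1$. For large $S$, continuity of the path makes $\sum_s\psi_s(t)\tau_{t_s}$ close to $\tau_t$ and $\sum_s\psi_s(t)x_{t_s}$ close to $x_t$. Put $\omega_s=(1-x_{t_s})\psi_s$ for $s<S$ and $\omega_S=\sum_sx_{t_s}\psi_s$. Start with $\nu^s=\nu_{t_s}$ if $x_{t_s}<1$, and $\nu^s=\tau^*$ otherwise. Mix the weights slightly with uniform weights to make them positive.

By \eqref{eq:gap}, each $\nu^s$ is supported on $\{0\}\cup[b_\lambda,1]$. If $\lambda>0$, put $\lambda''=\lambda$. If $\lambda=0$, take a small $\lambda''>0$ and split each posterior in $(0,b_{\lambda''})$ between the endpoints of that interval, preserving its mean. Choose $\lambda'$ with $\max\{0,\lambda-\varepsilon\}<\lambda'<\lambda''$, and choose $y_0\in(b_{\lambda'},b_{\lambda''})$. Mix each $\nu^s$ slightly with $\tau^*$, so that it has an atom at zero.

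The measure $y\,\nu^s(\mathrm dy)/\pi$ is a probability on $[b_{\lambda''},1]$. Approximate it weakly by a uniform distribution on $J$ points of $(y_0,1)$, allowing repetitions and using the same $J$ for all $s$. Since $1/y$ is bounded and continuous on $[y_0,1]$, the distribution in (ii) approximates $\nu^s$, and its atom at zero stays positive. Let $y_n$ be the largest point used. Adding points between $y_0$ and $y_n$ gives (i).
\end{proof}

\subsection{The limit economy}
A \emph{limit economy} has positive masses, nondecreasing honest posteriors in $[0,1]$, costs $C(a,z)$ that vanish at $z=a$ and are nondecreasing in $z$, and $\kappa=1$ for all sellers. A \emph{limit equilibrium} consists of transition probabilities $p$ and beliefs $\mu\in[0,1]^K$ such that:
\begin{enumerate}[label=(E\arabic*)]
\item $p(a,z)>0$ only if $z$ maximizes $V(z)-C(a,z)$ over $z\geq a$;
\item equation \eqref{eq:bayes} holds at every rating;
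\item $\mu(z_1)=\mu^0(z_1)$, and $\mu$ is nondecreasing on $z_1,\ldots,z_{K-1}$.
\end{enumerate}
Rescaling all masses does not change these conditions. We therefore normalize the total mass only at the end.

\paragraph{Parameters.}
Fix the objects in Lemma~\ref{lem:templates}. Take any $T\geq3\ub$ large enough that
\begin{equation}\label{eq:T}
 T\geq(\lambda-\varepsilon)\left[\ub+\frac{T+4\ub}{\lambda'}\right],
\end{equation}
and put $P=T+3\ub$. The other parameters are chosen in the following order.

First, choose $d>0$ so small that $2d<y_0$, that $u(y_0)-u(d)\geq\lambda'\ub$, and that
\[
 \ell^d_s=1-\pi-\frac\pi J\sum_{j=1}^J\frac{1-y_{i(s,j)}}{y_{i(s,j)}-d}>0\qquad(s<S).
\]
This is possible because $\ell^d_s\to\ell_s$ as $d\to0$. Put $\bar\pi=\pi+(1-\pi)d$.

Second, choose $d^+\in(d,2d)$. Put $g=u(d^+)-u(d)$, and define $\alpha<d$ by $u(\alpha)=u(d)-2g$. We take $d^+$ so close to $d$ that $\alpha$ is well defined and
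\begin{equation}\label{eq:dplus}
 2g<\ub-u(y_n),\qquad u(\alpha)\geq\lambda'u(d^+),\qquad
 \frac{2d^+}{2+(1-\pi)d/(2\pi)}<\alpha.
\end{equation}
For $0<E\leq g$, let
\[
 \varphi(E)=\frac{d^+-y}{y-d},\qquad\text{where }u(y)=u(d)+E,
\]
and put $\varphi(E)=0$ for $E>g$. This function is continuous and nonincreasing. It is the mass of posterior-$d$ sellers that dilutes one unit of posterior-$d^+$ sellers to credibility $y$.

Third, fix $\xi>\max_{s,t}|\omega_s'(t)|/\omega_s(t)$ and choose $\gamma\in(0,d^+-d)$. Define the bonus by
\begin{equation}\label{eq:bonus}
 \gamma_t=\gamma\exp(\xi(t-1)),\qquad E(t)=u(d+\gamma_t)-u(d)\in(0,g),\qquad \Delta(t)=T+E(t).
\end{equation}
For $s<S$, define $Q_s$ on $[E(0),E(1)]$ by
\begin{equation}\label{eq:Q}
 Q_s(E(t))=\frac{\omega_s(t)\ell^d_s}{\varphi(E(t))}=\omega_s(t)\ell^d_s\,\frac{\gamma_t}{d^+-d-\gamma_t},
\end{equation}
and extend it by constants on either side. The choice of $\xi$ makes $Q_s$ strictly increasing on $[E(0),E(1)]$. We take $\gamma$ so small that $\sum_sQ_s(E(1))\leq(1-\pi)d/4$.

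Finally, choose a large integer $N$ and put
\[
 \chi=\frac1N,\qquad \eta=\frac{\chi}{4NS},\qquad \sigma=\frac{\eta}{4n},\qquad
 E_r=E(0)+\frac rN[E(1)-E(0)]\quad(0\leq r\leq N).
\]
Then $\eta NS+\sigma n<\chi/3$. Among other things, $N$ is large enough that $\chi S<E(0)$ and $(nS+2)N^{-1/2}\leq(1-\pi)d/4$.

\paragraph{Ratings.}
The table lists the ratings from lowest to highest. Floors are ordered by $s$. Rungs are ordered first by $i$ and then by $s$. The order within the other rows is arbitrary. Indices range over $1\leq k,r\leq N$, $1\leq j\leq J$, $1\leq i\leq n$, and $0\leq s<S$.
\begin{center}\small
\begin{tabular}{llllc}
\toprule
Rating & Honest posterior & Honest mass & Price $c(z)$ & Track $s(z)$\\
\midrule
Bottom $z_1$ & $0$ & $f_1$ & & \\
Low origins $L_k$ & $d$ & $(1-\pi)/N$ & & \\
Relay origins $R_{s,r}$ & $d^+$ & $Q_s(E_r)-Q_s(E_{r-1})$ & & \\
Outside option $O$ & $d^+$ & $N^{-1/2}$ & & \\
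Floors $F_s$ & $d^+$ & $Q_s(E_0)$ & $u(d)+\chi s$ & $s$\\
High origins $H_{k,j}$ & $1$ & $\pi/(NJ)$ & $u(y_0)$ & $0$\\
Rungs $(i,s)$ & $1$ & $N^{-1/2}$ & $u(y_i)+\chi s$ & $s$\\
Top $z_K$ & $1$ & $N^{-1/2}$ & $T+u(\bar\pi)$ & $S$\\
\bottomrule
\end{tabular}
\end{center}
The low origins, the relay origins, and $O$ form the \emph{lower block}. The ratings with a price are \emph{market ratings}. We refer to sellers as $L$ sellers, $H$ sellers, or relays according to their origin. \emph{Cohort} $k$ consists of the sellers from $L_k$ and $H_{k,1},\ldots,H_{k,J}$. It has mass $1/N$ and mean honest posterior $\bar\pi$.

Choose $f_1$ to make the overall mean honest posterior exactly $\pi$. The cohorts contribute $(1-\pi)d$ to $\sum_af(a)[\mu^0(a)-\pi]$. The other origins above the bottom have total mass at most $(1-\pi)d/2$. Hence
\begin{equation}\label{eq:f1}
 \frac{(1-\pi)d}{2\pi}\leq f_1\leq\frac{3(1-\pi)d}{2\pi}.
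\end{equation}

\paragraph{Costs.}
Define a surcharge $\sigma_j(z)$ equal to $\sigma n$ at high origins, $\sigma|i-i(s,j)|$ at rung $(i,s)$, and zero at the top. Upward moves have the following costs.
\begin{itemize}
\item From the bottom, each rating in the lower block costs $u(\alpha)$.
\item From $L_k$, a low origin costs $0$, and a relay origin or $O$ costs $g$. A market rating $z$ costs
\[
 c(z)+\eta k\,s(z)-u(d)+g.
\]
\item From $R_{s,r}$, a rating in the lower block costs $0$. Floor $F_{s'}$ costs
\[
 2g+E_r+\chi s'+\tfrac12\chi\ind_{\{s'\neq s\}}.
\]
\item From $H_{k,j}$, any higher rating $z$ costs
\[
 c(z)+\eta k\,s(z)+\sigma_j(z)-u(y_0)-\sigma n,
\]
which is zero when $z$ is a high origin.
\item Every other upward move costs $P$.
\end{itemize}
For large $N$, these costs lie in $[0,P]$ and are nondecreasing in the target. Indeed, moving to the next floor, or to the next track at a given $i$, adds at least $\chi/2$. Moving to the next $i$ adds $u(y_{i+1})-u(y_i)$ up to a term of order $1/N$. A move costing $P$ is never made, because gross returns differ by at most $T+g+\ub<P$. In particular, $O$, the floors, the rungs, and the top always keep their honest residents.

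The costs also satisfy
\begin{equation}\label{eq:costbound}
 C(a,z)\geq\lambda'(u^0_z-u^0_a)\qquad(a<z<z_K).
\end{equation}
This is immediate if the move costs $P$ or the honest posteriors are equal. Three cases remain. A move from the bottom to the lower block costs $u(\alpha)\geq\lambda'u(d^+)$. A move from posterior $d$ to posterior $d^+$ costs at least $g$. A move from posterior $d$ to posterior $1$ costs at least $u(y_0)-u(d)\geq\lambda'\ub$.

\subsection{All limit equilibria follow the path}
\begin{lemma}[Tracking]\label{lem:tracking}
If $d$ is sufficiently small, $\gamma$ is then sufficiently small, and $N$ is then sufficiently large, every limit equilibrium at every $\Delta(t)$ satisfies \eqref{eq:trace} with $\varepsilon/2$ in place of $\varepsilon$.
\end{lemma}

\begin{proof}
Fix $t$ and a limit equilibrium. We write $o(1)$ for terms that vanish as $N\to\infty$ with the earlier parameters fixed, uniformly over $t$ and over limit equilibria. The first two steps show that cohorts move together. The third determines the population of each floor. The fourth shows that the top cannot be nearly empty, which lets the bonus determine payoffs in the fifth.

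\paragraph{Step 1: the lower block.}
We claim that credibility is at most $\alpha$ throughout the lower block and equals $\alpha$ at $O$. A bottom seller earns zero by staying and $u(\mu(z))-u(\alpha)$ at a rating $z$ in the block. If the largest credibility in the block exceeded $\alpha$, all bottom sellers would choose ratings attaining it. The other sellers at those ratings have mass at most two and honest posteriors at most $d^+$. Their common credibility would then be at most $2d^+/(2+f_1)$, which is less than $\alpha$ by \eqref{eq:dplus} and \eqref{eq:f1}. This is a contradiction. If $\mu(O)<\alpha$, no bottom seller chooses $O$. Then $\mu(O)\geq d>\alpha$, again a contradiction.

\paragraph{Step 2: cohorts.}
For a market rating, let $e(z)=V(z)-c(z)$. Up to constants that depend only on the origin, payoffs at market ratings are
\[
 e(z)-\eta k\,s(z)\quad\text{for }L_k,\qquad
 e(z)-\eta k\,s(z)-\sigma_j(z)\quad\text{for }H_{k,j}.
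\]
On the same scale, Step 1 shows that an $L$ seller earns at most $-g$ in the lower block. Let $\bar e_s$ be the largest value of $e$ in track $s$, and let $e^*=\max_s\bar e_s$. Since $L$ sellers can reach every market rating, they use a rating $z$ in track $s$ only if $e(z)=\bar e_s$.

Apart from $L$ sellers, everyone at a rung has honest posterior one. By \eqref{eq:dplus} and $\chi S<g$,
\begin{equation}\label{eq:star}
 \text{a rung }z\text{ without }L\text{ sellers has }\mu(z)=1\text{ and }e(z)>g.
\end{equation}
A floor has credibility at most $d^+$, so $e(F_s)\leq g$. If rung $(1,s)$ had a smaller value of $e$ than $F_s$, it would have no $L$ sellers, contradicting \eqref{eq:star}. Also, by (E3), the last high origin has the largest $e$ among high origins. Thus each $\bar e_s$ is attained at a rating that all $H$ sellers can reach. The best payoff of $H_{k,j}$ in track $s$ therefore lies between $\bar e_s-\eta ks-\sigma n$ and $\bar e_s-\eta ks$.

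Say that cohort $k$ \emph{belongs to} track $s$ if $\bar e_s-\eta ks$ exceeds the corresponding value for every other track by more than $\sigma n$. All its $H$ sellers then choose track $s$, and its $L$ sellers choose track $s$ or the lower block. For a given pair of tracks, the difference between these values is affine in $k$, with slope at least $\eta>2\sigma n$ in absolute value. It therefore lies in $[-\sigma n,\sigma n]$ for at most one $k$. Hence the cohorts that belong to no track have total mass at most $S^2/N$.

Now sum $\mu^0(a)-\bar\pi$ over the sellers at the top. A cohort belonging to track $S$ contributes a nonnegative amount, since all its $H$ sellers are present. Honest residents contribute $(1-\bar\pi)N^{-1/2}$. Cohorts belonging to no track contribute at least $-S^2/N$. For large $N$ the sum is positive, so $\mu(z_K)\geq\bar\pi$ and
\[
 e^*\geq e(z_K)\geq E(t)\geq E(0).
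\]
An $L$ seller can thus earn at least $E(0)-\eta NS>0$, and none stays in the lower block. Moreover,
\begin{equation}\label{eq:used}
 e(z)\geq e^*-\chi/3>0\quad\text{at every rating used by }L\text{ or }H\text{ sellers}.
\end{equation}
Let $M_s$ be the mass of the cohorts belonging to track $s$. Then $\sum_{s\leq S}M_s=1-o(1)$.

\paragraph{Step 3: floors.}
Let $A_s$ be the mass of $L$ sellers at $F_s$. We claim that
\begin{equation}\label{eq:floor}
 A_s=Q_s(e^*)\varphi(e^*)+o(1).
\end{equation}
All other sellers at $F_s$ have honest posterior $d^+$; call their mass $\widetilde Q_s\leq1$. If $A_s>0$, Bayes' rule gives
\begin{equation}\label{eq:floorbayes}
 A_s=\widetilde Q_s\,\varphi\bigl(e(F_s)+\chi s\bigr).
\end{equation}
Suppose first that $e^*\geq g-\chi S$. By \eqref{eq:used} and \eqref{eq:floorbayes}, $A_s=o(1)$. Also $\varphi(e^*)=o(1)$, so \eqref{eq:floor} holds.

Suppose instead that $e^*<g-\chi S$. Every floor then has credibility below $d^+$ and so contains $L$ sellers. By \eqref{eq:used}, all floors have $e(F_s)\in[e^*-\chi/3,e^*]$. By Step 1, the best payoff of a relay in the lower block is exactly $u(\alpha)$. At $F_{s'}$, a relay from $R_{s,r}$ earns
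\[
 u(\alpha)+e(F_{s'})-E_r-\tfrac12\chi\ind_{\{s'\neq s\}}.
\]
It strictly prefers $F_s$ to every other floor. It enters $F_s$ if $E_r<e(F_s)$ and stays in the lower block if $E_r>e(F_s)$. Summing the relay masses and using uniform continuity of $Q_s$ gives $\widetilde Q_s=Q_s(e^*)+o(1)$. Since $\varphi$ is bounded and uniformly continuous on $[E(0)/2,\infty)$, \eqref{eq:floorbayes} gives \eqref{eq:floor}.

Define $t^*$ by $E(t^*)=\min\{e^*,E(1)\}$. Beyond $E(1)$, $Q_s$ is constant and $\varphi$ is nonincreasing. Thus \eqref{eq:Q} and \eqref{eq:floor} imply
\begin{equation}\label{eq:floorupper}
 A_s\leq\omega_s(t^*)\ell^d_s+o(1).
\end{equation}

\paragraph{Step 4: the top is populated.}
We first show that a seller from $H_{k,j}$ who chooses a rating $z$ in track $s<S$ obtains
\begin{equation}\label{eq:atleast}
 \mu(z)\geq y_{i(s,j)}.
\end{equation}
Let $i$ be the rung index of $z$, with $i=0$ if $z$ is a high origin. In both cases $c(z)=u(y_i)+\chi s$. If $i\geq i(s,j)$, then \eqref{eq:atleast} follows from $e(z)>0$. If $i<i(s,j)$, the rung $z'=(i+1,s)$ has a strictly smaller surcharge, so optimality requires $e(z')<e(z)$. No $L$ seller uses $z'$, and \eqref{eq:star} gives $\mu(z')=1$. The inequality $e(z)>e(z')$ now reads
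\[
 u(\mu(z))>\ub-[u(y_{i+1})-u(y_i)].
\]
The right side exceeds $u(y_n)$ by Lemma~\ref{lem:templates}(i). This proves \eqref{eq:atleast}.

A rung or high origin that contains $L$ sellers has credibility $\mu\geq y_0$, by \eqref{eq:used}. It holds exactly $(1-\mu)/(\mu-d)$ of them per unit of posterior-one sellers. This ratio is decreasing in $\mu$ and is at most $2/y_0$. The posterior-one sellers in track $s$ consist of a mass $M_s\pi/J$ for each $j$ from the cohorts belonging to the track, and a further mass $o(1)$. By \eqref{eq:atleast}, the mass of $L$ sellers in the track outside its floor is at most
\[
 M_s\frac\pi J\sum_j\frac{1-y_{i(s,j)}}{y_{i(s,j)}-d}+o(1).
\]
The track holds at least $(1-\pi)M_s$ of the $L$ sellers, so $A_s\geq M_s\ell^d_s-o(1)$. Together with \eqref{eq:floorupper}, this gives $M_s\leq\omega_s(t^*)+o(1)$ for every $s<S$. Consequently,
\[
 M_S\geq\omega_S(t^*)-o(1)\geq\min_{[0,1]}\omega_S-o(1),
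\]
and the minimum is positive.

\paragraph{Step 5: the outcome.}
Apart from a mass $o(1)$, the top consists of entire cohorts, and their mass is bounded away from zero. Hence $\mu(z_K)=\bar\pi+o(1)$ and $e(z_K)=E(t)+o(1)$. By \eqref{eq:used}, $e^*=E(t)+o(1)$. Equations \eqref{eq:Q} and \eqref{eq:floor} now give
\begin{equation}\label{eq:floorexact}
 A_s=\omega_s(t)\ell^d_s+o(1).
\end{equation}
Since $E(1)<g$, we have $e^*<g$ for large $N$. By \eqref{eq:star}, every rung contains $L$ sellers, so every rung in track $s$ has $e=\bar e_s$. A seller from $H_{k,j}$ in track $s<S$ therefore chooses rung $(i(s,j),s)$, the only one without a surcharge. By \eqref{eq:used}, the credibility of rung $(i,s)$ satisfies
\[
 u(\mu(i,s))=u(y_i)+E(t)+o(1).
\]

Let $N\to\infty$ and then $\gamma\to0$. Since $E(1)\to0$, the credibility of rung $(i,s)$ converges to $y_i$. The count in Step 4 becomes exact, so $A_s-M_s\ell^d_s\to0$. Comparing with \eqref{eq:floorexact} gives $M_s-\omega_s(t)\to0$ for $s<S$, and hence also for $s=S$. In this limit, track $s<S$ has mass $\omega_s(t)\ell^d_s$ at its floor, whose credibility is at most $2d$. For each $j$, it has mass
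\[
 \omega_s(t)\,\frac\pi J\,\frac{1-d}{y_{i(s,j)}-d}
\]
at credibility $y_{i(s,j)}$. The top has mass $\omega_S(t)$ and credibility $\bar\pi$.

Finally, let $d\to0$. The sellers outside the cohorts have mass of order $d$, so neither they nor the normalization affects the limit. Thus $\tau$ converges to $\omega_S(t)\delta_\pi+\sum_{s<S}\omega_s(t)\nu^s$, the top share to $\omega_S(t)$, and top credibility to $\pi$. All these limits are uniform over $t$ and over limit equilibria. Lemma~\ref{lem:templates}(iii) completes the proof.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}
\subsection*{Proof of Lemma~\ref{lem:partial}}
Write $u_z=u(\mu(z))$ and $u_1=u^0_{z_1}$. We show by induction on $z<z_K$ that
\[
 \psi(z)=u_z-u_1-\lambda(u^0_z-u_1)\geq0.
\]
The lemma follows because $u_1\geq0$. If $z$ receives no sellers from below, then $u_z=u^0_z$ and the inequality holds. Otherwise, some seller with origin $a<z$ and parameter $\kappa$ weakly prefers $z$ to both $a$ and $z_K$. Since $u_{z_K}\geq u_1$,
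\[
 \kappa C(a,z)\leq u_z-u_a,\qquad \kappa[C(a,z_K)-C(a,z)]\geq\Delta+u_1-u_z.
\]
Put $R=C(a,z_K)/C(a,z)-1>0$. Eliminating $\kappa$ and using \eqref{eq:threshold} gives
\[
 R(u_z-u_a)+u_z-u_1\geq\Delta\geq\lambda\bigl[R(u^0_z-u^0_a)+u^0_z-u_1\bigr].
\]
This rearranges to $(1+R)\psi(z)\geq R\psi(a)$, and $\psi(a)\geq0$ by induction.

\subsection*{Proof of Theorem~\ref{thm:paths}}
For sufficiency, we perturb the limit economy so that it satisfies the assumptions, and then bound its threshold. Necessity follows from partial cleaning.

\paragraph{Part (i): perturbation.}
Fix a limit economy from Lemma~\ref{lem:tracking}, with total mass one and with $\gamma$ small enough that $E(1)\leq\varepsilon$. The bonus \eqref{eq:bonus} is positive, continuous, and strictly increasing, and $\Delta(1)-\Delta(0)\leq\varepsilon$.

For $\beta>0$, replace $C(z_i,z_j)$ by $C(z_i,z_j)+\beta(j-i)$. Mix $\mu^0$ with a fixed strictly increasing vector in $(0,1)^K$ that has mean $\pi$ under $f$. Give that vector a positive weight so small that no $u^0_a$ changes by more than $\beta/2$. Take any $G$ satisfying Assumption~\ref{ass:cost} with $G(1+\beta)-G(1-\beta)\geq1-\beta$. The result is an economy with prior $\pi$.

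We claim that \eqref{eq:trace} holds for all sufficiently small $\beta$, all such $G$, all $t$, and all equilibria. Otherwise there is a sequence of violations with $\beta\to0$. Pass to a subsequence along which $t$, $p$, and $\mu$ converge. Conditions (E2) and (E3) hold along the sequence and pass to the limit. Suppose $z$ is not optimal for origin $a$ at the limiting returns and costs with $\kappa=1$. Far enough along the sequence, it is not optimal for any $\kappa\in[1-\beta,1+\beta]$, so $p(a,z)\leq\beta$. Thus (E1) also holds in the limit. The left side of \eqref{eq:trace} is continuous in $(t,p,\mu)$, so it is at least $\varepsilon$ at this limit equilibrium. This contradicts Lemma~\ref{lem:tracking}.

\paragraph{Part (i): the threshold.}
The perturbation raises each upward cost by at least $\beta$ and each difference $u^0_z-u^0_a$ by at most $\beta$. It therefore preserves \eqref{eq:costbound}. If $\beta K\leq\ub$, all costs are at most $T+4\ub$, and
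\[
 \Db\leq\ub+\frac{T+4\ub}{\lambda'}.
\]
By \eqref{eq:T}, $\Delta(0)>T\geq(\lambda-\varepsilon)\Db$.

For the other side of \eqref{eq:window}, take $a=L_1$ and let $z$ be a high origin. In the limit economy,
\[
 C(a,z)=u(y_0)-u(d)+g<\ub-u(d)=u^0_z-u^0_a,\qquad C(a,z_K)>T+g.
\]
Both strict inequalities survive for small $\beta$. Hence $\Lambda>T+g>\Delta(1)$.

\paragraph{Part (ii).}
Only necessity remains, and it is vacuous for $\lambda=0$. Let $\lambda>0$, and take economies as in Definition~\ref{def:attainable} with $\varepsilon\to0$. At $t_0$, equilibrium experiments converge to $\tau^*$. By \eqref{eq:bayes} and Jensen's inequality,
\[
 \sum_af(a)\mu^0(a)[1-\mu^0(a)]\leq\sum_zm(z)\mu(z)[1-\mu(z)]\longrightarrow0.
\]
For each $\delta>0$, the mass of high-quality sellers with honest posterior at most $1-\delta$ therefore vanishes. This is a property of the economies and does not depend on the bonus.

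Fix $t$ and $y\in(0,b_\lambda)$, and choose $\delta>0$ with $\lambda u(1-\delta)>u(y)$. Apply Lemma~\ref{lem:partial} at level $\lambda-\varepsilon$ to an equilibrium at $\Delta(t)$. For small $\varepsilon$, every seller with honest posterior above $1-\delta$ who displays a rating below the top obtains credibility above $y$. Hence
\[
 \sum_{z<z_K}m(z)\mu(z)[y-\mu(z)]_+\longrightarrow0.
\]
By \eqref{eq:trace}, the measure $\sum_{z<z_K}m(z)\delta_{\mu(z)}$ converges weakly to $(1-x_t)\nu_t$. The function $\mu\mapsto\mu[y-\mu]_+$ is continuous, nonnegative, and positive on $(0,y)$. Thus $(1-x_t)\nu_t((0,y))=0$. Letting $y$ increase to $b_\lambda$ proves \eqref{eq:gap}.

\subsection*{Proof of Corollary~\ref{cor:anything}}
For (i), apply Theorem~\ref{thm:paths}(i) with $\lambda=0$, $x_t=0$, and $\nu_t=\tau_t$. For (ii), apply it with $\lambda=1$, $x_t=1-h(t)$, $\nu_t=\tau^*$, and accuracy $\varepsilon\pi(1-\pi)/2$. The variance of $\tau_t$ is $h(t)\pi(1-\pi)$. Since $(\mu-\pi)^2$ is $2$-Lipschitz on $[0,1]$, we obtain $|\II-h(t)|\leq\varepsilon$.

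\subsection*{Proof of Proposition~\ref{prop:loss}}
We bound two weighted sums of the losses at individual ratings and then combine them.

Put $q=\lambda(1-\rho/\Delta)\in(0,\lambda)$, so that $\Delta-\rho\geq q\Lambda$. Let $X$ be the set of ratings $z<z_K$ that receive a positive mass of sellers from below. If $X$ is empty, then $\Loss=0$. Otherwise $K\geq3$ and $\Lambda>0$. For $z\in X$, let $\Loss_z$ be the inner sum in \eqref{eq:decomposition}, and let $r_z=\mu(z)/\mu^0(z)$. Then $\Loss=\sum_{z\in X}\Loss_z$, and Lemma~\ref{lem:partial} gives $q<\lambda\leq r_z<1$.

\paragraph{The high-quality population.}
Honest posteriors at $z$ lie in $[0,\mu^0(z)]$ and have mean $\mu(z)$. As in the variance bound of \citet{bhatia2000},
\[
 \Loss_z=\sum_af(a)p(a,z)\mu^0(a)^2-m(z)\mu(z)^2\leq m(z)\mu(z)[\mu^0(z)-\mu(z)]\leq m(z)\mu(z)(1-r_z).
\]
Since $\sum_zm(z)\mu(z)=\pi$,
\begin{equation}\label{eq:high}
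 \sum_{z\in X}\frac{\Loss_z}{1-r_z}\leq\pi.
\end{equation}

\paragraph{The low-quality population.}
We next prove
\begin{equation}\label{eq:low}
 \sum_{z\in X}\frac{\Loss_z}{r_z-q}\leq1-\pi.
\end{equation}
By \eqref{eq:bayes},
\[
 \Loss_z=\sum_{a<z}f(a)p(a,z)[\mu(z)-\mu^0(a)][\mu^0(z)-\mu^0(a)].
\]
Fix an origin $a$, and let $X_a$ be the set of $z$ with $a<z<z_K$ and $p(a,z)>0$. For $z\in X_a$, put
\[
 w_z=\mu^0(z)-\mu^0(a),\qquad v_z=\mu(z)-q\mu^0(a),\qquad \bar w=1-\mu^0(a).
\]
Then $0<w_z\leq\bar w$ and $\mu(z)-\mu^0(a)\leq v_z$. Also $v_z-qw_z=\mu^0(z)(r_z-q)$ lies in $(0,r_z-q]$. Since $\sum_af(a)[1-\mu^0(a)]=1-\pi$, inequality \eqref{eq:low} will follow from
\begin{equation}\label{eq:origin}
 \sum_{z\in X_a}p(a,z)\,w_z\,\frac{v_z}{v_z-qw_z}\leq\bar w.
\end{equation}

Assume that $X_a$ is nonempty, and rescale costs by
\[
 k=\frac{\kappa C(a,z_K)}{\Lambda},\qquad c_z=\frac{\Lambda C(a,z)}{\rho C(a,z_K)}.
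\]
The payoff from $z<z_K$ is $\rho[\mu(z)-kc_z]$, and $k$ has a concave distribution function $\widehat G$. By \eqref{eq:threshold}, $c_z\geq w_z$ for $z\in X_a$. A seller who chooses $z<z_K$ has
\[
 \kappa C(a,z_K)\geq\kappa[C(a,z_K)-C(a,z)]\geq\Delta-\rho\geq q\Lambda,
\]
so its rescaled parameter satisfies $k\geq q$.

Let $w(k)=w_z$ if the seller with parameter $k$ chooses $z\in X_a$, and let $w(k)=0$ otherwise. Put $\bar k=\min_{z\in X_a}v_z/w_z>q$. Let $z^\circ$ attain this minimum, and let $k^\circ\geq q$ be a parameter at which $z^\circ$ is chosen. Consider
\[
 U(k)=\max_{a\leq z<z_K}\{\mu(z)-kc_z\}-q\mu^0(a).
\]
This function is piecewise linear and nonincreasing. It is nonnegative, because $\mu(a)\geq q\mu^0(a)$ by Lemma~\ref{lem:partial}. Where $U$ is differentiable and $z\in X_a$ is chosen, $-U'(k)=c_z\geq w_z$. Thus $w\leq-U'$ almost everywhere, and
\[
 0\leq\int_{k^\circ}^\infty w(k)\,\mathrm dk\leq U(k^\circ)=v_{z^\circ}-k^\circ c_{z^\circ}\leq w_{z^\circ}(\bar k-k^\circ).
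\]
In particular, $k^\circ\leq\bar k$. Using $w\leq\bar w$ on $[q,k^\circ]$, we obtain
\[
 \int_q^\infty w(k)\,\mathrm dk\leq\bar w(\bar k-q).
\]
The density $\widehat G'$ is nonincreasing, so the product $(w-\bar w\ind_{[q,\bar k]})(\widehat G'-\widehat G'(\bar k))$ is nonpositive on $[q,\infty)$. Integrating it and using the last inequality gives
\[
 \sum_{z\in X_a}p(a,z)w_z=\int_q^\infty w\,\mathrm d\widehat G
 \leq\bar w\,[\widehat G(\bar k)-\widehat G(q)]\leq\bar w\left(1-\frac q{\bar k}\right).
\]
The final step uses $\widehat G(q)\geq(q/\bar k)\widehat G(\bar k)$, which follows from concavity. Since $v_z/(v_z-qw_z)\leq\bar k/(\bar k-q)$ on $X_a$, we have proved \eqref{eq:origin}.

\paragraph{Combining the bounds.}
By the Cauchy--Schwarz inequality, for each $z\in X$,
\[
 1=[(1-\pi)+\pi]^2\leq(1-q)\left[\frac{(1-\pi)^2}{1-r_z}+\frac{\pi^2}{r_z-q}\right].
\]
Multiply by $\Loss_z$, sum over $X$, and apply \eqref{eq:high} and \eqref{eq:low}. This gives
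\[
 \Loss\leq(1-q)\bigl[(1-\pi)^2\pi+\pi^2(1-\pi)\bigr]=(1-q)\pi(1-\pi).
\]

\subsection*{Proof of Theorem~\ref{thm:concave}}
For the upper bound, it remains to show that the top loss cannot fall by much. The lower bound uses the economy of Section~\ref{sec:example}.

\paragraph{Part (i).}
If $\Delta_1\leq3\rho$, the claim follows from $\II\in[0,1]$. Suppose $\Delta_1>3\rho$, and index the two equilibria by $i=1,2$. For $a<z_K$, the fraction choosing the top is $p_i(a,z_K)=G(\kappa_i(a))$, where
\[
 \kappa_i(a)=\min_{a\leq z<z_K}\frac{V_i(z_K)-V_i(z)}{C(a,z_K)-C(a,z)}.
\]
Each numerator lies in $[\Delta_i-\rho,\Delta_i+\rho]$. With $\theta=(\Delta_1-\rho)/(\Delta_1+\rho)$, we therefore have $\kappa_2(a)\geq\theta\kappa_1(a)$. Concavity gives $p_2(a,z_K)\geq\theta p_1(a,z_K)$, which also holds for $a=z_K$. Since
\[
 \Top_i=\min_{x}\sum_af(a)p_i(a,z_K)[\mu^0(a)-x]^2,
\]
it follows that $\Top_2\geq\theta\Top_1$. Also $\Top_1\leq\Var(\mu^0)\leq\pi(1-\pi)$ and $\Loss_2\geq0$. By \eqref{eq:decomposition} and Proposition~\ref{prop:loss},
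\[
 \II_2-\II_1\leq\frac{\Loss_1+(1-\theta)\Top_1}{\pi(1-\pi)}
 \leq1-\lambda+\frac{\lambda\rho}{\Delta_1}+\frac{2\rho}{\Delta_1+\rho}.
\]
This implies \eqref{eq:gain}.

\paragraph{Part (ii).}
Use the costs \eqref{eq:examplecost} and let $T\to\infty$. Choose honest data satisfying Assumption~\ref{ass:honest}, with prior $\pi$, such that $f\to(1-\pi,\pi,0)$ and $\mu^0\to(0,1,1)$. Then $\Lambda=T[\mu^0(z_2)-\mu^0(z_1)]/c$, so $\Db/T\to1/c$ and $\rho/\Db\to0$.

Take any equilibria at $\Delta=\lambda\Db$, where $\lambda\in(0,1]$, and let $y$ be a limit point of $\mu(z_2)$. The cutoff for moving from $z_2$ to the top tends to zero, so almost all sellers from $z_2$ stay. A seller from $z_1$ chooses $z_2$ when
\[
 \frac{V(z_3)-V(z_2)}{T-\rho c}<\kappa<\frac{\mu(z_2)-\mu(z_1)}{c},
\]
and never when $\kappa$ lies strictly outside these bounds. The bounds tend to $\lambda/c$ and $y/c$. Bayes' rule at $z_2$ then gives \eqref{eq:example}. The left side of that equation is strictly decreasing in $y$ and the right side is nondecreasing, so its solution is unique. Hence $\mu(z_2)\to y$ uniformly over equilibria. Almost all high-quality sellers display $z_2$, so $\sum_zm(z)\mu(z)^2\to\pi y$ and
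\[
 \II\longrightarrow\frac{y-\pi}{1-\pi}.
\]
At $\lambda=1$, the solution is $y=1$ for every $c$ and $G$. Thus $\II_2\to1$.

Now fix $\lambda\in(0,1)$. For a given $\pi$, take $c=\pi+(1-\pi)\lambda$ and
\[
 G(x)=(1-\beta)\min\{x,1\}+\beta(1-e^{-x})\qquad(x\geq0).
\]
For $\beta\in(0,1)$, this distribution is concave and satisfies Assumption~\ref{ass:cost}. At $\beta=0$, both sides of \eqref{eq:example} equal $\pi(1-\pi)(1-\lambda)$ when $y=c$. By continuity and uniqueness, the solution tends to $c$ as $\beta\to0$. The limiting value of $\II_1$ then tends to $\lambda$.

For a given concave $G$, take $c=1$. Equation \eqref{eq:example} implies $y>\lambda$ and $\lambda[G(y)-G(\lambda)]\leq\pi/(1-\pi)$. A concave distribution function that never reaches one is strictly increasing. Hence $y\to\lambda$ as $\pi\to0$, and the limiting value of $\II_1$ again tends to $\lambda$. In both cases, choosing $T$ last and sufficiently large proves the claim.

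\end{document}
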